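# Inner Conditions for Nonlinear Error Bounds and a Sharp Integral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S=\phi^{-1}(K)$, where $\phi$ acts between Banach spaces and has a derivative with concave modulus of continuity $\omega$, and where $K$ is closed and either convex or regular with the same modulus. For a concave gauge $\psi$, we study the local error bound $\sigma d_S\le\psi(d_K\circ\phi)$. If
$$\int_0^1\frac{\psi(t\omega(t))}{t\omega(t)}\,d\omega(t)<+\infty,$$
then this bound and its best constant are characterized by a condition on normal cones at points of $S$, and the bound forces $S$ to be Fréchet regular. If the integral diverges, both conclusions fail for some system with convex $K$ in dimension at most three. For $\mathcal C^{1,1}$ mappings, the Hölder exponents covered are exactly those in $(1/2,1]$. For the linear gauge, $\mathcal C^1$ smoothness suffices, and we recover a theorem of Azé when the range space is Asplund or $K$ is Fréchet regular around the reference point.

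AMS classification numbers: 90C31, 49J52, 49J53, 90C46

Key-words: Nonlinear error bounds, Abadie's qualification condition, Hölder metric subregularity, subsmooth sets, Dini condition, approximate multipliers.

## 1 Introduction and notations

This paper is about the local error bound
$$\sigma\,d_S(x)\le\psi\big(d_K(\phi(x))\big)\quad\text{for every }x\text{ near }\bar x. \tag{1.1}$$
Here $\phi$ is a $\mathcal C^1$ mapping between Banach spaces, $K$ is closed, $\bar x\in S=\phi^{-1}(K)$, and $\psi$ is a concave gauge. The choices $\psi(t)=t$ and $\psi(t)=t^\gamma$ give the linear and the Hölder error bounds. Other gauges also occur, such as $t|\log t|$ for the exponential cone [14]. Following Azé [3], we call a condition *inner* if it involves $\phi$ only at points of $S$, and *outer* if it is imposed at points outside $S$.

For the linear gauge, inner characterizations were obtained for convex systems in [13, 18], for convex composite ones in [21], and for subsmooth ones in [20, 9]. Conditions on tangent cones are given in [16], and necessary conditions for general multifunctions between Asplund spaces in [17]. Our starting point is [3, Theorem 3.2]. If $K$ is Fréchet regular at $\phi(x)$ for all $x\in S$ near $\bar x$, it says that a linear error bound holds if and only if, for some $\tau>0$,
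$$N_S^\partial(x)\cap\tau B_*\subset\phi'(x)^*\big(N_K^F(\phi(x))\cap B_*\big)\quad\text{for every }x\in S\text{ near }\bar x, \tag{1.2}$$
and that every $\sigma<\tau$ is then allowed in (1.1). For nonlinear gauges, the general criteria known to us are outer ones, based on slopes or subdifferentials (see [10, 11, 12, 7]). For convex functions there is also a characterization by conjugacy [6].

We extend Azé's theorem to nonlinear gauges and determine how far the extension goes. In the linear case, (1.2) is obtained by differentiating (1.1) at points of $S$. This gives nothing when $\psi'(0)=+\infty$. One then needs to know that a normal vector, which is an infinitesimal object, controls $S$ at positive distances. Theorem 3.1 shows that (1.1) itself provides this control, under an integral condition linking $\psi$ to the regularity of $\phi$ and $K$. Under the same condition, our main result, Theorem 3.2, characterizes (1.1) and its best constant by an inclusion modelled on (1.2). Theorem 4.1 shows, for every gauge and every modulus of smoothness, that both conclusions fail without the integral condition. The last two sections treat multipliers, multifunctions and composite functions.

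Throughout, $X$ and $Y$ are Banach spaces, $K\subset Y$ is closed, and $\phi$ is $\mathcal C^1$ near $\bar x\in X$ with $\phi(\bar x)\in K$. All statements are local, so we intersect $\phi^{-1}(K)$ with a small closed ball around $\bar x$ and regard $S$ as closed. We put $f=d_K\circ\phi$ and denote property (1.1) by $E(\sigma)$. The closed unit balls of a space and of its dual are $B$ and $B_*$, and $B_r(x)$ is an open ball. We use the following notions.

- For a closed set $D$, the contingent and Clarke tangent cones are $T_D$ and $T_D^C$. The Fréchet and Clarke normal cones are $N_D^F\subset N_D^C$.

- As in [3], $\partial$ is a subdifferential operator with $\partial^F\subset\partial\subset\partial^C$ which obeys the fuzzy Fermat rule. We set $N_D^\partial=\mathbb R_+\partial\iota_D$, where $\iota_D$ is the indicator function. The rule is used in the following form. If a convex Lipschitz function $h$ attains its minimum on $D$ at $p$, and if $\eta>0$, then there are $c\in D$ and $q$, both within $\eta$ of $p$, such that $0\in N_D^\partial(c)+\partial h(q)+\eta B_*$. One may take $\partial^C$ in any Banach space and $\partial^F$ in an Asplund space.

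- The set $D$ is *$\partial$-subsmooth* at $y\in D$ (see [2]) if, for each $\eta>0$,
$$\langle\lambda,w'-w\rangle\le\eta\|w'-w\|\quad\text{for all }\lambda\in N_D^\partial(w)\cap B_* \tag{1.3}$$
whenever $w,w'\in D$ are close enough to $y$. It is *Fréchet regular* at $y$ (see [3]) if it is $\partial^F$-subsmooth at $y$ and $N_D^F(y)=N_D^C(y)$.

- $\mathcal M$ is the set of continuous, concave, increasing bijections of $[0,+\infty)$. A gauge $\psi\in\mathcal M$ is fixed, and only its values near $0$ matter. By concavity, $\psi(t)/t$ is nonincreasing. Thus $\psi(ct)\le c\psi(t)$ for $c\ge1$, and the inequality is reversed for $0\le c\le1$. In particular,
$$0<\eta\le1\ \text{ and }\ \psi(e)\le\eta\psi(\delta)\quad\Longrightarrow\quad e\le\eta\delta. \tag{1.4}$$

- Let $\omega\in\mathcal M$. The mapping $\phi$ is $\mathcal C^{1,\omega}$ if $\|\phi'(x)-\phi'(z)\|\le c\,\omega(\|x-z\|)$ near $\bar x$ for some $c$. The set $D$ is *$\omega$-regular* at $y$ if, for some $c$, (1.3) holds near $y$ with $\partial=\partial^C$ and $\eta=c\,\omega(\|w'-w\|)$. Convex sets are $\omega$-regular for every $\omega$. Prox-regular subsets of a Hilbert space are $\omega$-regular for $\omega(t)=t$ (see [15]).

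## 2 Inner sufficient condition for a nonlinear error bound

We first describe the set which replaces $N_K^F(\phi(x))\cap B_*$ in (1.2).

**Definition 2.1** *For $y\in K$, $\delta>0$ and $R\in(0,+\infty]$, let $N_K^{\delta,R}(y)$ be the set of $\lambda\in Y^*$ such that*
$$\delta\|\lambda\|_*+\langle\lambda,w-y\rangle\le\psi(\delta)\quad\text{for all }w\in K\text{ with }\|w-y\|\le R\psi(\delta).$$
*Given $\tau>0$ and $\varepsilon\ge0$, condition $A(\tau,\varepsilon,R)$ means that there are a neighborhood $V$ of $\bar x$ and $\delta_0>0$ such that*
$$N_S^\partial(x)\cap\tau B_*\subset\phi'(x)^*\big(N_K^{\delta,R}(\phi(x))\big)+\varepsilon B_*\quad\text{for all }x\in S\cap V,\ \delta\in(0,\delta_0). \tag{2.1}$$

This condition uses $\phi$ and $\phi'$ only at points of $S$. Taking $w=y$ shows that
$$N_K^{\delta,R}(y)\subset\delta^{-1}\psi(\delta)B_*. \tag{2.2}$$
If $K$ is a convex cone with polar $K^-$, then
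$$N_K^{\delta,\infty}(y)=\{\lambda\in K^-:\ \delta\|\lambda\|_*+|\langle\lambda,y\rangle|\le\psi(\delta)\}.$$
So (2.1) limits the growth of multipliers as their complementarity defect tends to $0$.

The next lemma is the approximate projection theorem of Zheng and Ng [19, Theorem 3.1], in the form which underlies [3, Lemma 3.2]. We include its short proof.

**Lemma 2.1** *Let $D$ be a nonempty closed subset of a Banach space and let $z\notin D$. There are $c_n\in D$ and $\xi_n\in N_D^\partial(c_n)\cap B_*$ such that $\|z-c_n\|$ and $\langle\xi_n,z-c_n\rangle$ both converge to $d_D(z)$.*

**Proof.** Let $\eta>0$. Ekeland's principle gives $p\in D$ with $\|p-z\|\le d_D(z)+\eta$ which minimizes $\|\cdot-z\|+\eta\|\cdot-p\|$ on $D$. The fuzzy Fermat rule gives $c\in D$ and $q$ within $\eta$ of $p$, a vector $\xi\in N_D^\partial(c)$, and a subgradient $\zeta$ of the norm at $q-z$, with $\|\xi+\zeta\|_*\le2\eta$. Hence $\|\xi\|_*\le1+2\eta$ and $\langle\xi,z-q\rangle\ge(1-2\eta)\|z-q\|$. Divide $\xi$ by $1+2\eta$ and let $\eta\to0$. ■

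The following result needs no regularity of $K$. For the linear gauge, its assumption (2.3) holds for every $\mathcal C^1$ mapping.

**Proposition 2.1** *Assume that*
$$\psi\big(\|\phi(x+u)-\phi(x)-\phi'(x)u\|\big)=o(\|u\|)\quad\text{as }(x,u)\to(\bar x,0),\ x\in S. \tag{2.3}$$
*If $A(\tau,\varepsilon,R)$ holds with $\varepsilon<\tau$ and $R(\tau-\varepsilon)>2\|\phi'(\bar x)\|$, then $E(\sigma)$ holds for every $\sigma\in(0,\tau-\varepsilon)$.*

**Proof.** Choose $\sigma'\in(\sigma,\tau-\varepsilon)$ and $L>\|\phi'(\bar x)\|$ with $R\sigma'>2L$, and put $c=\sigma/\sigma'$. Suppose that there are points $z$ arbitrarily close to $\bar x$ with $\psi(f(z))<\sigma d$, where $d=d_S(z)$. For such a point, define $\delta>0$ by $\psi(\delta)=\sigma'd$. Then $\psi(f(z))<c\psi(\delta)\le\psi(c\delta)$, so $f(z)<c\delta$.

Lemma 2.1 gives $x_n\in S$ and $\xi_n\in N_S^\partial(x_n)\cap B_*$ such that $u_n=z-x_n$ satisfies
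$$\|u_n\|\to d,\qquad\langle\xi_n,u_n\rangle\to d. \tag{2.4}$$
For large $n$ we have
$$\|u_n\|\le2\psi(\delta)/\sigma',\qquad 2L\|u_n\|\le R\psi(\delta),\qquad \|x_n-\bar x\|\le3\|z-\bar x\|.$$
Put $p_n=\phi(x_n)+\phi'(x_n)u_n$. If $z$ is close enough to $\bar x$, then (2.1) applies to $(x_n,\delta)$, we have $\|\phi'(x_n)\|\le L$, and (2.3) and (1.4) give $\|p_n-\phi(z)\|\le(1-c)\delta$. Thus $d_K(p_n)<\delta$. Since $\phi(x_n)\in K$, there is $w_n\in K$ with
$$\|w_n-p_n\|\le\min\{\delta,\|p_n-\phi(x_n)\|\}.$$
In particular $\|w_n-\phi(x_n)\|\le2L\|u_n\|\le R\psi(\delta)$. Let $\lambda_n\in N_K^{\delta,R}(\phi(x_n))$ correspond to $\tau\xi_n$ in (2.1). Then
$$\tau\langle\xi_n,u_n\rangle\le\langle\lambda_n,p_n-w_n\rangle+\langle\lambda_n,w_n-\phi(x_n)\rangle+\varepsilon\|u_n\|\le\psi(\delta)+\varepsilon\|u_n\|.$$
In the limit we get $(\tau-\varepsilon)d\le\sigma'd$, a contradiction. ■

## 3 Inner characterization of nonlinear error bounds for a class of systems

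For $\omega\in\mathcal M$ and $t>0$, set
$$\beta_\omega(t)=\frac{\psi(t\omega(t))}{t},\qquad I_\omega(t)=\int_0^t\frac{\psi(r\omega(r))}{r\omega(r)}\,\omega'(r)\,dr.$$
The quotient under the integral is nonincreasing in $r$, so $\beta_\omega\le I_\omega$. For $c\ge1$ we have $\beta_{c\omega}\le c\beta_\omega$ and $I_{c\omega}\le cI_\omega$. For the linear gauge, $I_\omega=\omega$.

In infinite dimensions, a continuous derivative need not be uniformly continuous on any neighborhood. We therefore let the modulus depend on the base point.

**Definition 3.1** *A family of moduli for $(\phi,K)$ consists of $\rho>0$ and functions $\omega_x\in\mathcal M$, $x\in S\cap B_\rho(\bar x)$, such that for all $t\in(0,\rho]$,*
$$\|\phi(x+u)-\phi(x)-\phi'(x)u\|\le t\,\omega_x(t)\quad\text{for }\|u\|\le t, \tag{3.1}$$
$$d_K(\phi(x)+\theta v)\le\theta t\,\omega_x(t)\quad\text{for }\theta\in[0,1],\ v\in\operatorname{co}\big((K-\phi(x))\cap tB\big). \tag{3.2}$$

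*(a) The pair $(\phi,K)$ is $\psi$-admissible at $\bar x$ if it has such a family for which, for every $x_0\in S\cap B_\rho(\bar x)$, $I_{\omega_x}(t)\to0$ as $(x,t)\to(x_0,0^+)$ with $x\in S$.*

*(b) It is weakly $\psi$-admissible at $\bar x$ if it has such a family for which $\beta_{\omega_x}(t)\to0$ as $(x,t)\to(\bar x,0^+)$ with $x\in S$.*

Admissibility implies weak admissibility, which implies (2.3). It also passes to the points of $S$ near $\bar x$. Inequality (3.2) can be checked by means of normals.

**Lemma 3.1** *Let $D$ be a closed subset of a Banach space, and let $y\in D$ and $t>0$. If (1.3) holds for all $w,w'\in D\cap B_{3t}(y)$, then $d_D(y+\theta v)\le3\eta\theta t$ for all $\theta\in[0,1]$ and $v\in\operatorname{co}((D-y)\cap tB)$.*

**Proof.** The point $z=y+\theta v$ is a convex combination $\sum\mu_iw_i$ of points of $D\cap(y+tB)$ with $\sum\mu_i\|w_i-y\|\le\theta t$. If $z\notin D$, take $c_n,\xi_n$ from Lemma 2.1. Then $\limsup\|c_n-y\|\le2\|z-y\|\le2\theta t$, and
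$$d_D(z)=\lim_n\sum_i\mu_i\langle\xi_n,w_i-c_n\rangle\le\eta(\theta t+2\theta t).\qquad■$$

**Proposition 3.1** *(a) Let $\phi$ be $\mathcal C^{1,\omega}$ and let $K$ be $\omega$-regular at $\phi(\bar x)$. Then $(\phi,K)$ is $\psi$-admissible at $\bar x$ if $I_\omega(1)<+\infty$, and weakly $\psi$-admissible if $\beta_\omega(t)\to0$ as $t\to0$.*

*(b) Let $\psi(t)=t$, and let $K$ be Fréchet regular at $\phi(x)$ for every $x\in S$ near $\bar x$. Assume that $Y$ is Asplund, or that $N_K^F=N_K^C$ on $K$ near $\phi(\bar x)$. Then $(\phi,K)$ is $\psi$-admissible at $\bar x$.*

**Proof.** (a) Let $c\ge1$ serve in both assumptions. Apply the mean value inequality, and Lemma 3.1 with $\eta=c\,\omega(6t)\le6c\,\omega(t)$. They show that $\omega_x=18c\,\omega$ is a family of moduli for small $\rho$.

(b) Let $e_x(t)$ be the least number which can replace $\omega_x(t)$ in (3.1) and (3.2). For small $\rho$ we have $e_x\le1$ on $(0,\rho]$. By continuity of $\phi'$ and Lemma 3.1, used with $\partial^F$ or with $\partial^C$, we have $e_x(t)\to0$ as $(x,t)\to(x_0,0^+)$, for each $x_0\in S\cap B_\rho(\bar x)$.

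Let $\hat e_x$ be the infimum of the functions $t\mapsto a+bt$, with $a,b\ge0$, which majorize $e_x$ on $(0,\rho]$. It is concave and nondecreasing. If $e_x\le\eta$ on $(0,r]$, then $\hat e_x(t)\le\eta+t/r$. Hence $\omega_x(t)=\hat e_x(t)+t$ defines a family of moduli, and $I_{\omega_x}=\omega_x$ has the required limits. ■

The next theorem extends to nonlinear gauges the stability of Fréchet regularity under preimages proved in [3, Theorem 3.1]. As in classical Dini-type regularity arguments, we add up errors over a sequence of scales. Here the scales are those at which the modulus is halved.

**Theorem 3.1** *Let $(\phi,K)$ be $\psi$-admissible at $\bar x$, with moduli $\omega_x$, and let $E(\sigma)$ hold for some $\sigma>0$. There are $a,r_0>0$ such that, for distinct $x,s\in S\cap B_{r_0}(\bar x)$ and $t=\|s-x\|$,*
$$d_S(x+\theta(s-x))\le3a\,\theta t\,I_{\omega_x}(t)\quad\text{for }\theta\in[0,1], \tag{3.3}$$
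$$\langle\xi,s-x\rangle\le2a\,t\,I_{\omega_x}(t)\quad\text{for }\xi\in N_S^C(x)\cap B_*. \tag{3.4}$$
*Consequently $S$ is $\partial^C$-subsmooth and Fréchet regular at each of its points near $\bar x$.*

**Proof.** Choose $L\ge1$ and $r_0>0$ so that $4Lr_0\le\rho$ and, on $B_{5r_0}(\bar x)$, the mapping $\phi$ is $L$-Lipschitz and the inequality in (1.1) holds. Put $a=25L^2/\sigma$. Fix $x$ and $s$, and write $\omega,\beta,I$ for $\omega_x,\beta_{\omega_x},I_{\omega_x}$. Both estimates are trivial if $2aI(t)>1$, so assume $2aI(t)\le1$.

*Step 1: one change of scale.* Suppose that $0<r\le h\le t$, $\omega(h)\le2\omega(r)$, $\|e\|\le2$ and $x+he\in S$. We claim that
$$d_S(x+re)<a\,r\beta(r). \tag{3.5}$$
Let $v=\phi(x+he)-\phi(x)$, so that $\|v\|\le2Lh$. Applying (3.1) twice and (3.2) once, we get
$$\big\|\phi(x+re)-\phi(x)-\tfrac rh v\big\|\le2r\omega(2r)+2r\omega(2h)\le8r\omega(h),$$
$$d_K\big(\phi(x)+\tfrac rhv\big)\le2Lr\,\omega(2Lh)\le4L^2r\omega(h).$$
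Thus $f(x+re)\le24L^2r\omega(r)$. The error bound gives $\sigma d_S(x+re)\le24L^2r\beta(r)$, which proves (3.5).

*Step 2: iteration.* Define $t_k\downarrow0$ by $\omega(t_k)=2^{-k}\omega(t)$. Since $\omega(t_k)=2(\omega(t_k)-\omega(t_{k+1}))$, we have
$$\beta(t_k)\le2\int_{t_{k+1}}^{t_k}\frac{\psi(r\omega(r))}{r\omega(r)}\,\omega'(r)\,dr,\qquad\text{so that}\qquad\sum_{k\ge0}\beta(t_k)\le2I(t).$$
Starting from $e_0=(s-x)/t$, use (3.5) with $h=t_k$ and $r=t_{k+1}$ to choose $e_{k+1}$ such that
$$x+t_{k+1}e_{k+1}\in S,\qquad\|e_{k+1}-e_k\|\le a\beta(t_{k+1}).$$
At each stage $\|e_k-e_0\|\le2aI(t)\le1$, so $\|e_k\|\le2$ and the construction continues. For $r\in(t_{k+1},t_k]$, (3.5) gives
$$d_S(x+re_0)\le r\|e_0-e_k\|+ar\beta(r)\le3arI(t).$$
This proves (3.3). Moreover $(e_k)$ is a Cauchy sequence, and its limit satisfies
$$e_\infty\in T_S(x),\qquad\|e_\infty-e_0\|\le2aI(t). \tag{3.6}$$

*Step 3: tangential regularity.* Let $x_0\in S\cap B_{r_0}(\bar x)$, $u\in T_S(x_0)$ and $\eta>0$. By (3.3) and admissibility, there is $r>0$ such that
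$$d_S(x'+\theta(s'-x'))\le\eta\theta\|s'-x'\|\quad\text{for }x',s'\in S\cap B_r(x_0),\ \theta\in[0,1].$$
Pick $h>0$ and $s'\in S\cap B_r(x_0)$ with $\|s'-x_0-hu\|<\eta h$. This inequality persists when $x_0$ is replaced by a nearby $x'\in S$. For such $x'$ and all $\theta\in(0,1]$,
$$d_S(x'+\theta hu)\le\theta h\,\eta(1+\|u\|+\eta).$$
As $\eta$ is arbitrary, $u\in T_S^C(x_0)$.

In particular $\langle\xi,e_\infty\rangle\le0$ for $\xi\in N_S^C(x)$, and (3.4) follows from (3.6). Finally, (3.4) and admissibility give $\partial^C$-subsmoothness and the inclusion $N_S^C(x)\subset N_S^F(x)$. ■

The next lemma identifies what the inner condition expresses. Its second half is a convex duality argument, related to the use of conjugates in [6], carried out at the scale $\psi(\delta)$.

**Lemma 3.2** *Let $(\phi,K)$ be weakly $\psi$-admissible at $\bar x$ and let $\tau>0$. The following are equivalent.*

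*(a) $A(\tau,\varepsilon,R)$ holds for all $\varepsilon,R\in(0,+\infty)$.*

*(b) $E(\sigma)$ holds for all $\sigma\in(0,\tau)$, and $S$ is $\partial$-subsmooth at $\bar x$.*

*If $K$ is convex, they are also equivalent to $A(\tau,\varepsilon,+\infty)$ for all $\varepsilon>0$.*

**Proof.** Given $P>0$ and $\eta\in(0,1]$, weak admissibility and (1.4) show that, for $x\in S$ near $\bar x$ and small $\delta$,
$$r\,\omega_x(r)\le\eta\delta\quad\text{whenever }0<r\le P\psi(\delta). \tag{3.7}$$

(a) $\Longrightarrow$ (b). The error bounds follow from Proposition 2.1. Let $L>0$ be a Lipschitz constant of $\phi$ near $\bar x$, let $\varepsilon>0$, and put $R=L/\varepsilon$. For distinct $x,s\in S$ close to $\bar x$, let $r=\|s-x\|$ and define $\delta$ by $\psi(\delta)=\varepsilon r$. Then $\|\phi(s)-\phi(x)\|\le R\psi(\delta)$, and $r\omega_x(r)\le\delta$ by (3.7). If $\xi\in N_S^\partial(x)\cap B_*$ and $\lambda$ corresponds to $\tau\xi$ in (2.1), then
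$$\tau\langle\xi,s-x\rangle\le\varepsilon r+\delta\|\lambda\|_*+\langle\lambda,\phi(s)-\phi(x)\rangle\le2\varepsilon r.$$
So $S$ is $\partial$-subsmooth at $\bar x$.

(b) $\Longrightarrow$ (a). Fix $\varepsilon$ and $R$, and put $P=2/\varepsilon$. Choose $\sigma\in(0,\tau)$ and $\eta\in(0,1]$ so that
$$c:=1+2\eta+2\sigma\eta P\quad\text{satisfies}\quad\tau-\sigma/c\le\varepsilon/2.$$
Let $x\in S$ be close to $\bar x$ and let $\delta$ be small. Let $\xi\in N_S^\partial(x)\cap B_*$, and set
$$t=\psi(\delta),\qquad D=\operatorname{co}\big((K-\phi(x))\cap RtB\big).$$
Suppose that $\|u\|\le Pt$ and $\phi'(x)u\in D+\delta B$. By (3.1), (3.2) and (3.7),
$$f(x+u)\le Pt\,\omega_x(Pt)+\delta+Rt\,\omega_x(Rt)\le(1+2\eta)\delta,$$
so $\sigma d_S(x+u)\le(1+2\eta)t$. In computing $d_S(x+u)$, only the points $s\in S$ with $\|s-x\|\le2\|u\|$ matter. For these, subsmoothness gives $\langle\xi,u\rangle\le\|x+u-s\|+2\eta Pt$. Therefore
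$$\sup\{\sigma\langle\xi,u\rangle:\ \|u\|\le Pt,\ \phi'(x)u\in D+\delta B\}\le ct.$$
The convex set $D+\delta B$ contains $0$ in its interior. The Fenchel-Rockafellar duality theorem [4, Section 4.4] thus provides $\lambda\in Y^*$ with
$$Pt\,\|\sigma\xi-\phi'(x)^*\lambda\|_*+\delta\|\lambda\|_*+\sup_{v\in D}\langle\lambda,v\rangle\le ct.$$
The three terms are nonnegative. Hence $\lambda/c\in N_K^{\delta,R}(\phi(x))$ and
$$\|\tau\xi-\phi'(x)^*(\lambda/c)\|_*\le\tau-\sigma/c+1/P\le\varepsilon.$$
The restrictions on $x$ and $\delta$ do not depend on $\xi$, so (2.1) follows.

If $K$ is convex, the same argument works with $D=K-\phi(x)$, the term $Rt\,\omega_x(Rt)$ being absent. It gives $A(\tau,\varepsilon,+\infty)$, which implies $A(\tau,\varepsilon,R)$ for all $R$. ■

We can now state the main result.

**Theorem 3.2** *Let $(\phi,K)$ be $\psi$-admissible at $\bar x$. This holds in particular if $\phi$ is $\mathcal C^{1,\omega}$, $K$ is $\omega$-regular at $\phi(\bar x)$, and*
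$$\int_0^1\frac{\psi(t\omega(t))}{t\omega(t)}\,\omega'(t)\,dt<+\infty. \tag{3.8}$$
*For every $\tau>0$ the following are equivalent.*

*(a) For all $\varepsilon,R\in(0,+\infty)$, there are a neighborhood $V$ of $\bar x$ and $\delta_0>0$ such that*
$$N_S^\partial(x)\cap\tau B_*\subset\phi'(x)^*\big(N_K^{\delta,R}(\phi(x))\big)+\varepsilon B_*\quad\text{for all }x\in S\cap V,\ \delta\in(0,\delta_0).$$

*(b) For every $\sigma\in(0,\tau)$, one has $\sigma d_S(x)\le\psi(d_K(\phi(x)))$ for all $x$ near $\bar x$.*

*When these hold, $S$ is Fréchet regular at its points near $\bar x$. If $K$ is convex, one may take $R=+\infty$ in (a).*

**Proof.** The sufficient condition for admissibility is Proposition 3.1 (a). Under (b), Theorem 3.1 shows that $S$ is Fréchet regular near $\bar x$ and $\partial^C$-subsmooth, hence $\partial$-subsmooth, at $\bar x$. Lemma 3.2 then gives all the assertions. ■

Thus, for admissible pairs, the best constant
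$$\liminf_{x\to\bar x,\ x\notin S}\ \frac{\psi(d_K(\phi(x)))}{d_S(x)}$$
is the supremum of the $\tau$ satisfying (a), and it is $0$ if there is none. To prove only that it is positive, one triple $(\tau,\varepsilon,R)$ as in Proposition 2.1 is enough.

**Remark 3.1** We compare with [3, Theorem 3.2]. Let $\psi(t)=t$, and let $K$ be Fréchet regular at $\phi(x)$ for $x\in S$ near $\bar x$. For $\eta,R\in(0,+\infty)$, $x\in S$ near $\bar x$ and small $\delta$, (1.3) gives
$$(1+\eta R)^{-1}\big(N_K^F(\phi(x))\cap B_*\big)\subset N_K^{\delta,R}(\phi(x)).$$
So (1.2) implies (a), and (a) implies (b) by Proposition 2.1.

Conversely, assume (b) and the hypotheses of Proposition 3.1 (b). Fix $\sigma<\tau$, a point $x\in S$ near $\bar x$, and $\xi\in N_S^\partial(x)\cap\sigma B_*$. Theorem 3.2, applied at $x$, gives $\delta_n\le n^{-2}$ and $\lambda_n\in N_K^{\delta_n,n}(\phi(x))\subset B_*$ with $\phi'(x)^*\lambda_n\to\xi$. If $v\in T_K^C(\phi(x))$ and $\|v\|<1$, there are $v_n\to v$ with $\phi(x)+n\delta_nv_n\in K$. Then $\langle\lambda_n,v_n\rangle\le1/n$ for large $n$. So any weak\* cluster point $\lambda$ of $(\lambda_n)$ lies in $N_K^C(\phi(x))\cap B_*$ and satisfies $\phi'(x)^*\lambda=\xi$. This is (1.2) with $\sigma$ in place of $\tau$.

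Azé's theorem is therefore recovered, with one exception. When $Y$ is not Asplund and $K$ is assumed regular only along $\phi(S)$, we reprove only the implication from (1.2) to the error bound.

**Example 3.1**

(a) For $\omega(t)=t^\alpha$ and $\psi(t)=t^\gamma$ with $\alpha,\gamma\in(0,1]$, condition (3.8) means $\gamma(1+\alpha)>1$. Estimate (3.4) then reads $\langle\xi,s-x\rangle\le c\|s-x\|^{\gamma(1+\alpha)}$. A gauge equal to $t|\log t|$ near $0$ satisfies (3.8) for every such $\omega$. For $\omega(t)=t$, a gauge equal to $\sqrt t\,|\log t|^{-q}$ near $0$ satisfies (3.8) exactly when $q>1$.

(b) Let $K=\mathbb R^m_-$ with the maximum norm, so that $f=\max_i\phi_i^+$. For $x\in S$,
$$N_K^{\delta,\infty}(\phi(x))=\Big\{\lambda\ge0:\ \sum_i\lambda_i\big(\delta+|\phi_i(x)|\big)\le\psi(\delta)\Big\}.$$
In the Euclidean plane, take integers $n>k\ge1$ and
$$\phi(x)=(x_1^kx_2,\ -x_1,\ x_2-x_1^n),\qquad\bar x=0,\qquad\psi(t)=t^\gamma,\quad\gamma=\frac n{n+k}.$$
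Then $S=\mathbb R_+\times\mathbb R_-$. For the normal $(0,1)$ at $(x_1,0)$ with $x_1>0$, choose
$$\lambda=(x_1^{-k},0,0)\ \text{ if }x_1^{n+k}\ge\delta,\qquad \lambda=\big(0,0,(1+\delta^{1-\gamma})^{-1}\big)\ \text{ otherwise}.$$
This vector lies in $N_K^{\delta,\infty}(\phi(x))$, and $\phi'(x)^*\lambda\to(0,1)$ as $(x_1,\delta)\to0$. At points of $S$ with $x_1=0$, the active constraints among $\phi_2,\phi_3$ represent the unit normals with bounded multipliers. Hence $E(\sigma)$ holds for all $\sigma<1$. The points $(t,t^n)$ show that neither the exponent nor the constant can be increased. So every rational number in $(1/2,1)$ is the exact exponent of a polynomial system covered by Theorem 3.2.

(c) Let $\psi(t)=t^\gamma$ with $1/2<\gamma<1$, and let
$$\phi(x)=(x_1^2,x_2),\qquad K=\{y:\ y_1\ge0,\ |y_2|\le y_1^\gamma\},\qquad\bar x=0.$$
Then $S=\{|x_2|\le|x_1|^{2\gamma}\}$ and $d_S\le f+f^\gamma$. The normal $(0,1)$ at the origin shows that the exponent $2\gamma$ obtained in (a) for $\alpha=1$ is optimal. At $(t,t^{2\gamma})$, the bounded normal $(-2\gamma t^{2\gamma-1},1)$ equals $\phi'(x)^*\lambda$ only if $\lambda_1=-\gamma t^{2\gamma-2}$, which is unbounded as $t\downarrow0$. By (2.2), the term $\varepsilon B_*$ cannot be removed from Theorem 3.2.

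For equations, the intermediate exponents of Example 3.1 (b) do not occur.

**Corollary 3.1** *Let $K=\{0\}$, let $\phi$ be $\mathcal C^{1,\omega}$, and assume (3.8). If (1.1) holds for some $\sigma>0$, then a linear error bound holds at $\bar x$.*

**Proof.** Here (2.2) is an equality. Theorem 3.2 gives $A(\sigma,\sigma/2,+\infty)$. Fix one $\delta<\delta_0$ and divide (2.1) by $m=\psi(\delta)/\delta$. The result is $A(\sigma/m,\sigma/(2m),+\infty)$ for the linear gauge, and Proposition 2.1 applies. ■

## 4 Sharpness of the integral condition

We now show that (3.8) is the exact condition on $\psi$ and $\omega$ for the conclusions of Theorem 3.2.

**Theorem 4.1** *For $\psi,\omega\in\mathcal M$ the following are equivalent.*

*(a) Condition (3.8) holds.*

*(b) For every $\mathcal C^{1,\omega}$ mapping $\phi$ between Banach spaces, every closed convex $K\ni\phi(\bar x)$ and every $\tau>0$, the two properties in Theorem 3.2 are equivalent.*

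*(c) For all such $\phi$ and $K$, the error bound (1.1) implies that $S$ is Fréchet regular at $\bar x$.*

*If (3.8) fails, there is such a system with $\dim X\le2$ and $\dim Y\le3$ for which (1.1) holds for some $\sigma>0$, $S$ is not $\partial^F$-subsmooth at $\bar x$, and property (a) of Theorem 3.2 fails for every $\tau>0$.*

**Proof.** By Theorem 3.2, (a) implies (b) and (c). It remains to prove the last assertion. Assume $I_\omega(1)=+\infty$ and write $\beta=\beta_\omega$. In both cases below, $\bar x=0$.

*Case 1: $\beta(t)$ does not tend to $0$ as $t\downarrow0$.* Choose $b>0$ and $t_k>0$ with $t_{k+1}<t_k/4$ and $\beta(t_k)\ge b$. Let $h(s)=2(s-2)(3-s)\chi(s)$, where $\chi\ge0$ is smooth, supported in $[1,4]$, and equal to $1$ on $[2,3]$. Put $K=\mathbb R_-$ and
$$\phi(x)=\sum_kt_k\omega(t_k)\,h(x/t_k),\qquad x\in\mathbb R.$$
The terms have disjoint supports, and the series of derivatives converges uniformly. Between $x$ and $z$, the derivative of the $k$-th term varies by at most
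$$c\,\omega(t_k)\min\{1,|x-z|/t_k\}\le c\,\omega(|x-z|),$$
where $c$ depends only on $h$. At most two terms contribute, so $\phi$ is $\mathcal C^{1,\omega}$.

We have $S=\mathbb R\setminus\bigcup_k(2t_k,3t_k)$. On $(2t_k,3t_k)$, we have $f\ge\omega(t_k)d_S$ and $d_S\le t_k$. Concavity gives $\psi(f)\ge\beta(t_k)d_S$ there, so $E(b)$ holds. On the other hand, $1\in N_S^F(2t_k)$ and $3t_k\in S$, so $S$ is not $\partial^F$-subsmooth at $0$. Since $\phi'(2t_k)\to0$, (2.2) shows that $A(\tau,\varepsilon,R)$ fails whenever $\varepsilon<\tau$.

*Case 2: $\beta(t)\to0$ as $t\downarrow0$.* We construct a thin horn whose direction oscillates near its tip. The use of convex sets which turn as they shrink recalls the spiral example of [8]. We use maximum norms. For $r>0$, put
$$\delta_r=r\omega(r),\qquad m_r=\frac{\psi(\delta_r)}{\delta_r},\qquad J(r)=\int_r^1m_s\,\omega'(s)\,ds.$$
The function $J$ is continuous and tends to $+\infty$ at $0$. Since $m_s$ is nonincreasing and $s\omega'(s)\le\omega(s)$, we have $m_s\omega'(s)\le\min\{m_r\omega'(s),\psi(\delta_t)s^{-2}\}$ for almost every $s\in[r,t]$. Therefore
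$$0\le J(r)-J(t)\le\min\{m_r\omega(t),\ \psi(\delta_t)/r\}\quad\text{for }0<r\le t. \tag{4.1}$$
Define the closed convex set
$$K=\big\{(p,q,z):\ p\ge0,\ z\ge0,\ |q-p\sin J(r)|\le\psi(\delta_r)+m_rz\ \text{ for all }r>0\big\}.$$
Its sections $K(p,z)=\{q:(p,q,z)\in K\}$ are intervals which increase with $z$, and $K(0,0)=\{0\}$. Moreover,
$$\operatorname{diam}K(p,z)\le4\psi(z)\ \text{ for }z>0,\qquad p\sin J(p)\in K(p,\delta_p)\ \text{ for }p>0. \tag{4.2}$$
For the first assertion, choose $r$ with $\delta_r=z$. For the second, (4.1) bounds $p|J(p)-J(r)|$ by $m_r\delta_p$ if $r\le p$, and by $\psi(\delta_r)$ if $r\ge p$.

Let $\Omega(p)=4\int_0^{|p|}\omega(s)\,ds$, so that $2\delta_p\le\Omega(p)\le4\delta_p$ for $p>0$. The mapping $\phi(p,q)=(p,q,\Omega(p))$ is $\mathcal C^{1,\omega}$, and
$$S=\{(p,q):\ p\ge0,\ q\in K(p,\Omega(p))\}.$$

We first prove the error bound. Let $p\ge0$, $z=\Omega(p)$, $e>0$ and $q\in K(p,z+e)$. There is $q_0\in K(p,z/2)$, by (4.2) if $p>0$ and trivially if $p=0$. Also $|q-q_0|\le4\psi(z+e)$. With $\theta=e/(e+z/2)$, convexity gives $q+\theta(q_0-q)\in K(p,z)$. Hence
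$$d_S(p,q)\le4\theta\,\psi(z+e)\le\frac{8e}{z+e}\,\psi(z+e)\le8\psi(e). \tag{4.3}$$
Now let $x\notin S$ be near $0$, let $e=f(x)\le1$, and take $(p,q,z')\in K$ at distance $e$ from $\phi(x)$. As $\Omega$ is $1$-Lipschitz near $0$, we have $z'\le\Omega(p)+2e$. By (4.3),
$$d_S(x)\le e+8\psi(2e)\le\big(16+1/\psi(1)\big)\psi(e),$$
which is (1.1).

Suppose next that $S$ is $\partial^F$-subsmooth at $0$. By (4.2), $(t,t)\in S$ whenever $\sin J(t)=1$, and this happens for arbitrarily small $t$. Lemma 3.1 then gives $d_S(r,r)=o(r)$ as $r\downarrow0$. Choose $r_n\downarrow0$ with $\sin J(r_n)=-1$. There are $(p_n,q_n)\in S$ with $p_n/r_n\to1$ and $q_n/r_n\to1$. For large $n$, (4.1) and (4.2) yield
$$|J(p_n)-J(r_n)|\le2\beta(\max\{p_n,r_n\}),\qquad|q_n/p_n-\sin J(p_n)|\le16\beta(p_n).$$
Both right-hand sides tend to $0$. Thus $q_n/p_n\to-1$, a contradiction.

So $S$ is not $\partial^F$-subsmooth at $0$, and therefore not $\partial$-subsmooth. The pair $(\phi,K)$ is weakly $\psi$-admissible by Proposition 3.1 (a). By Lemma 3.2, property (a) of Theorem 3.2 fails for every $\tau>0$. ■

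**Remark 4.1** Theorem 4.1 concerns the particular condition (2.1). For power gauges, more can be said. Let $0<\gamma\le1/(1+\alpha)$ and $K=\{0\}$. The functions $|x|^{1+\alpha}$ and $|x|^{2/\gamma}$ have $\alpha$-Hölder derivatives near $0$, the same zero set, and the same derivative on that set. Only the first has an error bound of exponent $\gamma$. In this range, no condition which uses only $S$, $K$ and the values of $\phi$ and $\phi'$ on $S$ can characterize (1.1).

## 5 An approximate Lagrange-Karush-Kuhn-Tucker property

In [3, Theorem 4.1], the linear error bound is shown to be equivalent to the existence of uniformly bounded multipliers. For a general gauge, boundedness is replaced by a growth rate. The statement below is a quantitative relative of the complementary approximate KKT condition of [1], with the primal point kept fixed.

**Theorem 5.1** *Let $(\phi,K)$ be $\psi$-admissible at $\bar x$ and let $\tau>0$. The following are equivalent.*

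*(a) $E(\sigma)$ holds for every $\sigma\in(0,\tau)$.*

*(b) For all $\varepsilon,R\in(0,+\infty)$, there are a neighborhood $V$ of $\bar x$ and $\delta_0>0$ with the following property. If $h$ is $\kappa$-Lipschitz near $x\in S\cap V$, with $\kappa>0$, and has a local minimum on $S$ at $x$, then for each $\delta\in(0,\delta_0)$ there is $\lambda\in\kappa\tau^{-1}N_K^{\delta,R}(\phi(x))$ such that*
$$0\in\partial^Ch(x)+\phi'(x)^*\lambda+\kappa\varepsilon B_*.$$

**Proof.** (a) $\Longrightarrow$ (b). By [5, Proposition 2.4.3 and its corollary], there is $\xi\in N_S^C(x)\cap\kappa B_*$ with $-\xi\in\partial^Ch(x)$. Theorem 3.2 gives $A(\tau,\tau\varepsilon,R)$ for $\partial=\partial^C$. Apply it to $\tau\xi/\kappa$.

(b) $\Longrightarrow$ (a). Given $\sigma<\tau$, fix $\varepsilon\in(0,\tau-\sigma)$ and a finite $R$ with $R(\tau-\varepsilon)>2\|\phi'(\bar x)\|$. For given $z$ and $\delta$, the proof of Proposition 2.1 only needs points $x_n\in S$ and vectors $\xi_n$ which satisfy (2.4) and for which $\tau\xi_n$ lies in the right-hand side of (2.1) at $x_n$.

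Ekeland's principle gives $x_n\in S$ with $\|z-x_n\|\to d_S(z)$ such that $x_n$ minimizes on $S$ the convex $1$-Lipschitz function
$$h_n=\frac{n\|\cdot-z\|+\|\cdot-x_n\|}{n+1}.$$
Property (b), used with $\varepsilon/\tau$, gives $\xi_n\in-\partial h_n(x_n)$ with the required membership. Finally,
$$\|z-x_n\|\ge\langle\xi_n,z-x_n\rangle\ge h_n(x_n)-h_n(z)=\frac{n-1}{n+1}\|z-x_n\|,$$
so (2.4) holds. ■

## 6 Applications to multifunctions and composite functions

We identify a multifunction $F$ with its graph in $X\times Y$, endowed with the sum norm. The sets of Definition 2.1 give a substitute for the image of the dual ball under the coderivative:
$$D^*_{\delta,R}F(x,y)=\{\xi\in X^*:\ (\xi,-\zeta)\in N_F^{\delta,R}(x,y)\text{ for some }\zeta\in Y^*\}.$$
If $\psi(t)/t$ is bounded, subregularity with gauge $\psi$ is ordinary metric subregularity. We treat the other case, with the convention $\psi(+\infty)=+\infty$.

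**Theorem 6.1** *Assume (3.8) and $\psi(t)/t\to+\infty$ as $t\downarrow0$. Let $F\subset X\times Y$ be closed and $\omega$-regular at $(\bar x,\bar y)\in F$, and let $S=F^{-1}(\bar y)$. For $\tau>0$ the following are equivalent.*

*(a) For all $\varepsilon,R\in(0,+\infty)$, one has $N_S^\partial(x)\cap\tau B_*\subset D^*_{\delta,R}F(x,\bar y)+\varepsilon B_*$ for all $(x,\delta)\in S\times(0,+\infty)$ near $(\bar x,0)$.*

*(b) For every $\sigma\in(0,\tau)$, one has $\sigma d_S(x)\le\psi(d_{F(x)}(\bar y))$ for all $x$ near $\bar x$.*

**Proof.** Apply Theorem 3.2 to $\phi(x)=(x,\bar y)$ and $K=F$. It shows that (a) is equivalent to (b) with $e=d_F(x,\bar y)$ in place of $d_{F(x)}(\bar y)$. Since $e\le d_{F(x)}(\bar y)$, (a) implies (b).

Conversely, let $\sigma<\sigma'<\tau$ and let $x$ be close to $\bar x$. Points $(x',y')\in F$ which nearly realize $e$ have $x'$ close to $\bar x$. So (b) gives
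$$\sigma'd_S(x)\le\sigma'\|x-x'\|+\psi(\|y'-\bar y\|).$$
Hence $\sigma'd_S(x)\le\sigma'e+\psi(e)$, which is at most $(\sigma'/\sigma)\psi(e)$ for small $e$. ■

In particular, for multifunctions between Hilbert spaces with prox-regular graph, this characterizes Hölder subregularity of every order in $(1/2,1)$, together with its modulus.

For convex composite functions, the condition can be written with the $\eta$-subdifferential $\partial_\eta$ of convex analysis.

**Theorem 6.2** *Assume (3.8). Let $g=h\circ\phi$, where $\phi$ is $\mathcal C^{1,\omega}$ and $h:Y\to\mathbb R$ is convex and Lipschitz. Let $g(\bar x)=0$ and $S=[g\le0]$. For $\tau>0$ the following are equivalent.*

*(a) For every $\varepsilon>0$, and for all $(x,\delta)$ near $(\bar x,0)$ with $g(x)=0$ and $\delta>0$,*
$$N_S^\partial(x)\cap\tau B_*\subset\bigcup_{\eta\ge0}\Big[0,\frac{\psi(\delta)}{\delta+\eta}\Big]\phi'(x)^*\big(\partial_\eta h(\phi(x))\big)+\varepsilon B_*.$$

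*(b) For every $\sigma\in(0,\tau)$, one has $\sigma d_S(x)\le\psi(g(x)^+)$ for all $x$ near $\bar x$.*

**Proof.** Let $\kappa>0$ be a Lipschitz constant of $h$, and give $Y\times\mathbb R$ the norm $\kappa\|y\|+|r|$. For $K=\operatorname{epi}h$ we then have $d_K(y,0)=h(y)^+$.

Let $h(y)=0$. A nonzero functional which is bounded above on $K$ has the form $\mu(\zeta,-1)$ with $\mu>0$ and $\|\zeta\|_*\le\kappa$, so its norm is $\mu$. Its supremum on $K-(y,0)$ is $\mu\eta$, where $\eta$ is the least number with $\zeta\in\partial_\eta h(y)$. Therefore
$$N_K^{\delta,\infty}(y,0)=\{\mu(\zeta,-1):\ \mu,\eta\ge0,\ \zeta\in\partial_\eta h(y),\ \mu(\delta+\eta)\le\psi(\delta)\}.$$
At points where $g(x)<0$, we have $N_S^\partial(x)=\{0\}$ and (2.1) is trivial. The result now follows from Theorem 3.2, applied to $x\mapsto(\phi(x),0)$ with $R=+\infty$. ■
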